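# A short proof of minimax-regret optimality with many treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical success rule gives everyone the treatment whose estimated welfare is highest. Masten (2023) proved that, with finitely many treatments and asymptotically balanced samples, this rule is locally asymptotically minimax under regret loss. This paper gives a short, self-contained proof of that theorem. I first show, by expanding one square, that the local likelihood ratios are asymptotically exponential functions of the welfare estimates themselves. I then obtain the minimax bound by averaging over the rearrangements of one vector and applying Fatou's lemma. The only outside results used are elementary facts about convergence in distribution. The bound applies to every sequence of rules, whether or not it converges.

## 1 Introduction

A planner who has run an experiment with several arms must decide which treatment to adopt. Manski (2004), following Wald (1950), proposed judging such decisions by their maximum regret. For two treatments, Hirano and Porter (2009) showed that choosing the larger of two efficient welfare estimates is asymptotically optimal by this standard. Masten (2023, theorem 3) proved the same for any finite number of treatments when the samples are asymptotically balanced.

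In this paper, I give a simpler proof of Masten's theorem and of the lower bound that accompanies it. The existing argument passes through the score. Local asymptotic normality links the score to the likelihood ratio, the theory of best regular estimators links it to the estimates, and Le Cam's third lemma moves these links to local alternatives. A representation theorem, a sufficiency reduction, and an invariance reduction then deliver the lower bound.

I link the estimates to the likelihood ratio directly. Their assumed limit laws already account for the entire Hellinger affinity between two local alternatives, and this determines the likelihood ratio. After that, a Bayes bound with a finite prior finishes the proof, and no competing rule has to be represented, reduced, or symmetrized.

The problem of selecting the best population has a long history. Bahadur (1950), Bahadur and Goodman (1952), Lehmann (1966), and Eaton (1967) solved symmetric versions in finite samples. Lemma 2 below is the normal case of their argument, which pairs parameter values that differ by a transposition. Liese and Miescke (2008, chapter 9) give a textbook account that includes local asymptotics. Chen and Guggenberger (2025) derive finite-sample minimax-regret rules for matched designs with many treatments. Joo (2025) handles normal signals with arbitrary covariance by means of a minimax theorem and least favorable priors. His asymptotic results concern rules built from a given, possibly inefficient, estimator.

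Two other ingredients are also classical. Lower bounds from finite priors are standard in the theory of Wald (1950) and Le Cam (1986). The square that I expand underlies the variational formula for the Hellinger affinity, used for testing by Goldenshluger, Juditsky, and Nemirovski (2015). The conclusion I draw from it, proposition 1, is an instance of Le Cam's principle that efficient estimators are asymptotically sufficient. My contribution is the direct derivation of that proposition and the resulting proof of the theorem. In a similar spirit, Pollard (2000) shortens the passage from convergence of likelihood ratios to minimax bounds, and Gassiat and Stoltz (2024) obtain minimax bounds for estimation without limits of experiments.

## 2 Asymptotic optimality of the empirical success rule

Section 2.1 describes the decision problem. Section 2.2 expresses the likelihood ratios in terms of the welfare estimates. Section 2.3 identifies the minimax value of the normal experiment, and section 2.4 gives the main theorem. Complete proofs are in appendix A.

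### 2.1 Setup

There are $K\ge 2$ treatments. Outcomes under treatment $k$ have distribution $P_{\theta_k}$, where $\theta_k$ lies in an open set $\Theta\subseteq\mathbb R^{d}$. Each $P_\theta$ has a density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. The welfare from treatment $k$ is $w(\theta_k)$.

**Assumption 1** (Balanced sampling) The data consist of $K$ independent samples. Sample $k$ contains $n_k$ independent draws $X_{k1},\dots,X_{kn_k}$ from $P_{\theta_k}$. With $N=n_1+\dots+n_K$, we have $n_k/N\to1/K$ for each $k$.

**Assumption 2** (Smoothness) The following hold at a point $\theta_0\in\Theta$.

1. There is a score function $\dot\ell$, with $I_0=\mathbb E_{\theta_0}[\dot\ell\dot\ell']$ finite and nonsingular, such that
$$\int\Big[\sqrt{p_{\theta_0+u}}-\sqrt{p_{\theta_0}}-\tfrac12u'\dot\ell\sqrt{p_{\theta_0}}\Big]^2d\mu=o(\|u\|^2)\quad\text{as }u\to0.$$
2. The function $w$ is measurable, $w(\theta_0)=0$, and $w$ is differentiable at $\theta_0$ with gradient $\dot w$.

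For $h=(h_1,\dots,h_K)\in\mathbb R^{Kd}$, let $P_{N,h}$ be the distribution of the data when $\theta_k=\theta_0+h_k/\sqrt N$ for every $k$. This is defined for all large $N$. Write $\mathbb E_{N,h}$ for its expectation and $\rightsquigarrow$ for convergence in distribution.

**Assumption 3** (Best regular estimators) For every $k$ and $h$,
$$\sqrt N\big(\hat\theta_{k,N}-\theta_0-h_k/\sqrt N\big)\rightsquigarrow\mathcal N(0,KI_0^{-1})\quad\text{under }P_{N,h}.$$

Each estimator may use all $K$ samples, and no joint convergence is assumed. The hypotheses of Masten's theorem 3 imply assumptions 1–3. His assumptions on identification and on pointwise convergence of rules are not needed.

A *treatment rule* is a measurable map from the data to the probability simplex in $\mathbb R^K$. For $z\in\mathbb R^K$, let $\psi(z)$ be the probability vector that is uniform on the indices of the largest coordinates of $z$. The empirical success rule, or *plug-in rule*, is
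$$\delta_N^*=\psi(T_N),\qquad T_N=\sqrt N\,\big(w(\hat\theta_{1,N}),\dots,w(\hat\theta_{K,N})\big).$$

When the vector of welfare levels is $a\in\mathbb R^K$, the regret from treatment $k$ is
$$L_k(a)=\max_j a_j-a_k\ \ge 0.$$
Let $a_N(h)$ have coordinates $\sqrt N\,w(\theta_0+h_k/\sqrt N)$. By assumption 2,
$$a_N(h)\to a(h)=(\dot w'h_1,\dots,\dot w'h_K).$$
The expected regret of a rule $\delta_N$, multiplied by $\sqrt N$, is
$$\rho_N(\delta_N,h)=\sum_{k=1}^K L_k(a_N(h))\,\mathbb E_{N,h}\,\delta_{k,N}.\tag{1}$$
In Masten's notation this is $\sqrt N R_N[\delta_N,\theta_0+h/\sqrt N]$.

In the *limit experiment* we observe $\Delta=(\Delta_1,\dots,\Delta_K)$, where the $\Delta_k\sim\mathcal N(h_k,KI_0^{-1})$ are independent. A rule $\delta$, which may depend on all of $\Delta$, has risk
$$R_\infty(\delta,h)=\sum_{k=1}^K L_k(a(h))\,\mathbb E_h\,\delta_k(\Delta).$$

If $\dot w=0$, then $R_\infty=0$ and $\rho_N(\delta_N,h)\to0$ for all rules and all $h$, so both theorems below are trivial. I therefore take $\dot w\ne0$. Multiplying $w$ by a positive constant multiplies all risks by that constant and leaves $\delta_N^*$ unchanged. So I normalize $K\dot w'I_0^{-1}\dot w=1$ and set
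$$v=KI_0^{-1}\dot w,\qquad\text{so that}\qquad \dot w'v=1,\quad v'I_0v=K.\tag{2}$$
For $b\in\mathbb R^K$, let $h^b=(b_1v,\dots,b_Kv)$. Then $a(h^b)=b$. Throughout, $Z$ is a standard normal vector in $\mathbb R^K$.

### 2.2 Likelihood ratios in terms of the welfare estimates

Assumption 3 says that $\sqrt N(\hat\theta_{k,N}-\theta_0)\rightsquigarrow\mathcal N(h_k,KI_0^{-1})$. The delta method at $\theta_0$ then gives, for every $k$ and $h$,
$$T_{k,N}\rightsquigarrow\mathcal N(a_k(h),1)\quad\text{under }P_{N,h}.\tag{3}$$
The likelihood ratio for moving $h_k$ to $h_k+tv$ is
$$\Lambda_{k,N}(h,t)=\prod_{i=1}^{n_k}\frac{p_{\theta_0+(h_k+tv)/\sqrt N}(X_{ki})}{p_{\theta_0+h_k/\sqrt N}(X_{ki})}.$$
It is defined $P_{N,h}$-almost surely and depends only on sample $k$.

**Proposition 1** *Let assumptions 1–3 hold and fix $h$. Under $P_{N,h}$:*

1. *For every $k$ and every $t\in\mathbb R$,*
$$\Lambda_{k,N}(h,t)=\exp\big\{t\,(T_{k,N}-a_k(h))-t^2/2\big\}\,(1+o_P(1)).$$
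2. *$T_N\rightsquigarrow a(h)+Z$.*

The proof rests on the following identity, valid for any densities $f,g$ and any bounded measurable $s$:
$$\int\big(e^{-s/4}\sqrt g-e^{s/4}\sqrt f\big)^2=\int e^{-s/2}g+\int e^{s/2}f-2\int\sqrt{fg}.\tag{4}$$
The left side vanishes exactly when $g=e^sf$. Take $s$ to be the exponent in part 1, truncated at a high level. The limits of the first two terms on the right are known from (3), and that of the third from assumption 2. They cancel as the truncation is removed. Part 2 follows because part 1 makes each $T_{k,N}$ asymptotically a function of its own sample.

### 2.3 The minimax value of the limit experiment

The regret from choosing the largest coordinate of $a+Z$ is
$$r(a)=\sum_{k=1}^K L_k(a)\,\mathbb E\,\psi_k(a+Z).$$
Two lemmas supply the lower bounds in both the limit experiment and the original problem. The first is the Bayes bound for a uniform prior on a finite set.

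**Lemma 1** *Let $B$ be a nonempty finite set. Let $Q$ and $Q_b$, $b\in B$, be distributions with densities $q$ and $q_b$, and let $c_k(b)\ge0$ be constants. Every rule $\delta$ satisfies*
$$\max_{b\in B}\sum_k c_k(b)\,\mathbb E_{Q_b}\delta_k\ \ge\ \mathbb E_Q\Big[\min_k\frac1{|B|}\sum_{b\in B}c_k(b)\frac{q_b}{q}\Big].$$

The second evaluates this bound for normal likelihood ratios and a symmetric prior.

**Lemma 2** *Fix $a\in\mathbb R^K$, and let $B$ be the set of vectors obtained by rearranging its coordinates. Define*
$$G_k(z)=\frac1{|B|}\sum_{b\in B}L_k(b)\,e^{b'z-\|b\|^2/2}.$$
*Then $\mathbb E\min_kG_k(Z)=r(a)$.*

The value of the limit experiment follows at once. There is no need to locate a worst-case $a$, or to show that one exists.

**Theorem 1** *Let $\delta^*=\psi(\dot w'\Delta_1,\dots,\dot w'\Delta_K)$. Then*
$$\inf_\delta\sup_hR_\infty(\delta,h)=\sup_hR_\infty(\delta^*,h)=\sup_h r(a(h)).$$

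### 2.4 Local asymptotic optimality of the plug-in rule

By proposition 1, the likelihood ratios of the original problem converge jointly to those in lemma 2. Since regret is nonnegative, Fatou's lemma carries the bound of lemma 1 to the limit. This gives the main result, which contains both lemma 2 and theorem 3 of Masten (2023).

**Theorem 2** *Let assumptions 1–3 hold. Every sequence of rules $\delta_N$ satisfies*
$$\sup_J\,\liminf_{N\to\infty}\,\max_{h\in J}\,\rho_N(\delta_N,h)\ \ge\ \inf_\delta\sup_hR_\infty(\delta,h),$$
*where $J$ ranges over the nonempty finite subsets of $\mathbb R^{Kd}$. Equality holds for the plug-in rule $\delta_N^*$.*

**Remark 1** Masten writes regret using the indicator of a unique best treatment. His formula agrees with mine whenever the best treatment is unique, as he assumes. Both theorems also hold, with the same proofs, if $h$ is restricted so that $a(h)$ has a unique largest coordinate, because rearrangement preserves that property.

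**Remark 2** The proofs cover the extension in Masten's remark 1. Let treatment $k$ have its own model and centering point, with zero welfare at that point, information $I_{0,k}$, welfare gradient $\dot w_k$, and sample share tending to $\lambda_k>0$. In assumption 3 and the limit experiment, replace $KI_0^{-1}$ by $\lambda_k^{-1}I_{0,k}^{-1}$. Suppose the variances $\lambda_k^{-1}\dot w_k'I_{0,k}^{-1}\dot w_k$ are equal, and normalize them to one. Use $v_k=\lambda_k^{-1}I_{0,k}^{-1}\dot w_k$ in place of $v$ for treatment $k$. Then $\dot w_k'v_k=\lambda_kv_k'I_{0,k}v_k=1$, and the arguments apply unchanged.

### 2.5 Discussion

Table 1 lists the results on which the original proof depends and what replaces them here. None of the results in the left column is invoked in appendix A.

**Table 1** Ingredients of the two proofs

| Masten (2023) | This paper |
|---|---|
| Local asymptotic normality, asymptotic linearity of best regular estimators, a central limit theorem, and Le Cam's third lemma | Identity (4) |
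| The asymptotic representation theorem and lemma 4 of Hirano and Porter (2009) | Lemma 1 and Fatou's lemma |
| Reduction to rules that depend only on the $\dot w'\Delta_k$ | The choice of the points $h^b$ |
| The Bahadur–Goodman–Lehmann theorem and two lemmas on invariant rules | The transposition step alone, equation (6) |

The first row is what separates this proof from one assembled out of existing shortcuts. Pollard's (2000) coupling, or a finite-prior argument, can replace the representation theorem. But both take convergence of likelihood ratios as an input, which is usually obtained from the theorem on local asymptotic normality. Identity (4) extracts that convergence, together with the joint law of the estimates, from the best regularity that the theorem already assumes.

## A Proofs

I use the delta method, Slutsky's lemma, the continuous mapping theorem, and the portmanteau lemma (Van der Vaart, 1998, chapters 2 and 3). The last is needed in three forms. Suppose $U_N\rightsquigarrow U$.

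- If $\phi$ is bounded, measurable, and almost surely continuous at $U$, then $\mathbb E\phi(U_N)\to\mathbb E\phi(U)$.
- If $F$ is closed, then $\limsup_N\mathbb P(U_N\in F)\le\mathbb P(U\in F)$.
- If $U_N\ge0$, then $\liminf_N\mathbb EU_N\ge\mathbb EU$. I refer to this as Fatou's lemma.

**Proof of proposition 1** *Part 1.* Let $f_N$ be the density of the full data under $h$, and let $g_N$ be its density when $h_k$ is replaced by $h_k+tv$. Then $\Lambda_{k,N}(h,t)=g_N/f_N$ on $\{f_N>0\}$.

Apply assumption 2 at $u=(h_k+tv)/\sqrt N$ and at $u=h_k/\sqrt N$, and subtract. This gives
$$\sqrt N\Big(\sqrt{p_{\theta_0+(h_k+tv)/\sqrt N}}-\sqrt{p_{\theta_0+h_k/\sqrt N}}\Big)\to\tfrac t2\,v'\dot\ell\sqrt{p_{\theta_0}}\quad\text{in }L^2(\mu).$$
By (2), the limit has squared norm $Kt^2/4$. The affinity $\int\sqrt{pq}=1-\frac12\int(\sqrt p-\sqrt q)^2$ multiplies across independent observations, and observations outside sample $k$ contribute factors of one. Hence
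$$\int\sqrt{f_Ng_N}=\Big(1-\frac{Kt^2+o(1)}{8N}\Big)^{n_k}\to e^{-t^2/8}.\tag{5}$$

Let $S_N=t(T_{k,N}-a_k(h))-t^2/2$, and let $S\sim\mathcal N(-t^2/2,t^2)$. By (3) and $\dot w'v=1$, we have $S_N\rightsquigarrow S$ under $f_N$ and $S_N\rightsquigarrow-S$ under $g_N$. For $M>0$, let $\tau_M(x)=\max\{-M,\min\{x,M\}\}$, which is bounded, continuous, and odd. Take $s=\tau_M(S_N)$ in (4) and use (5):
$$\int\Big(e^{-\tau_M(S_N)/4}\sqrt{g_N}-e^{\tau_M(S_N)/4}\sqrt{f_N}\Big)^2\ \to\ \eta_M\equiv2\,\mathbb E\,e^{\tau_M(S)/2}-2e^{-t^2/8}.$$
Since $\mathbb E\,e^{S/2}=e^{-t^2/8}$, dominated convergence with the bound $1+e^{S/2}$ shows that $\eta_M\to0$ as $M\to\infty$.

On $\{f_N>0,\ |S_N|\le M\}$, the integrand equals $D_N^2f_N$, where
$$D_N=e^{-S_N/4}\sqrt{g_N/f_N}-e^{S_N/4}.$$
So Markov's inequality gives, for every $\varepsilon>0$,
$$\limsup_NP_{N,h}(|D_N|>\varepsilon)\le\mathbb P(|S|\ge M)+\eta_M/\varepsilon^2.$$
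Letting $M\to\infty$ shows that $D_N=o_P(1)$. Because $S_N$ is bounded in probability,
$$\Lambda_{k,N}(h,t)=e^{S_N}\big(1+e^{-S_N/4}D_N\big)^2=e^{S_N}(1+o_P(1)).$$

*Part 2.* Let $Y_{k,N}=\frac12+\log\Lambda_{k,N}(h,1)$, with $Y_{k,N}=0$ when the ratio is zero. Part 1 gives $Y_{k,N}=T_{k,N}-a_k(h)+o_P(1)$, so $Y_{k,N}\rightsquigarrow\mathcal N(0,1)$ by (3). The variables $Y_{1,N},\dots,Y_{K,N}$ are functions of different samples and hence independent. They therefore converge jointly to $Z$, and so does $T_N-a(h)$. $\square$

**Proof of lemma 1** The maximum over $b$ is at least the average, and $\mathbb E_{Q_b}\delta_k\ge\mathbb E_Q[\delta_k\,q_b/q]$. So the left side is at least
$$\mathbb E_Q\Big[\sum_k\delta_k\cdot\frac1{|B|}\sum_{b\in B}c_k(b)\frac{q_b}q\Big].$$
An average over $k$ with weights $\delta_k$ is at least the minimum over $k$. $\square$

**Proof of lemma 2** Suppose $z_i\ge z_j$. Swapping coordinates $i$ and $j$ maps $B$ onto itself, preserves $\|b\|$, and subtracts $(b_i-b_j)(z_i-z_j)$ from $b'z$. Also $L_j(b)-L_i(b)=b_i-b_j$. Pairing each $b$ with its swap gives
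$$G_j(z)-G_i(z)=\frac1{|B|}\sum_{b\in B:\ b_i>b_j}(b_i-b_j)\,e^{b'z-\|b\|^2/2}\Big(1-e^{-(b_i-b_j)(z_i-z_j)}\Big)\ge0.\tag{6}$$
Thus every index that maximizes $z_k$ minimizes $G_k(z)$, and $\min_kG_k(z)=\sum_k\psi_k(z)G_k(z)$. Since $e^{b'z-\|b\|^2/2}$ is the density of the law of $b+Z$ with respect to the law of $Z$,
$$\mathbb E\min_kG_k(Z)=\frac1{|B|}\sum_{b\in B}\sum_kL_k(b)\,\mathbb E\,\psi_k(b+Z)=\frac1{|B|}\sum_{b\in B}r(b).$$
Relabeling the treatments does not change the law of $Z$, so $r(b)=r(a)$ for every $b\in B$. $\square$

**Proof of theorem 1** Let $T=(\dot w'\Delta_1,\dots,\dot w'\Delta_K)$. Under $h$, this vector is distributed as $a(h)+Z$. Hence $R_\infty(\delta^*,h)=r(a(h))$.

Now fix any rule $\delta$ and any $a\in\mathbb R^K$, and take $B$ and $G_k$ as in lemma 2. By (2), the likelihood ratio of $\Delta$ under $h^b$ relative to $h=0$ is $e^{b'T-\|b\|^2/2}$. Lemmas 1 and 2 give
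$$\max_{b\in B}R_\infty(\delta,h^b)\ge\mathbb E\min_kG_k(Z)=r(a).$$
Since $a$ is arbitrary, $\sup_hR_\infty(\delta,h)\ge\sup_h r(a(h))$. $\square$

**Proof of theorem 2** By theorem 1, the right side of the claimed inequality is $\sup_h r(a(h))$.

*Attainment.* The map $\psi$ is bounded and is continuous wherever there are no ties, and $a(h)+Z$ almost surely has no ties. By (1) and part 2 of proposition 1,
$$\rho_N(\delta_N^*,h)\to r(a(h))\quad\text{for every }h.$$
Limits commute with maxima over a finite set $J$. Taking the supremum over $J$ gives $\sup_h r(a(h))$.

*Lower bound.* Fix any sequence $\delta_N$ and any $a\in\mathbb R^K$, and take $B$ and $G_k$ as in lemma 2. Apply lemma 1 with $Q=P_{N,0}$ and $Q_b=P_{N,h^b}$:
$$\max_{b\in B}\rho_N(\delta_N,h^b)\ge\mathbb E_{N,0}\,U_N,\qquad U_N=\min_k\frac1{|B|}\sum_{b\in B}L_k(a_N(h^b))\prod_{j=1}^K\Lambda_{j,N}(0,b_j).$$
By proposition 1 at $h=0$, the product equals $e^{b'T_N-\|b\|^2/2}(1+o_P(1))$ and $T_N\rightsquigarrow Z$. Also $L_k(a_N(h^b))\to L_k(b)$. Since $B$ is finite, Slutsky's lemma and continuous mapping give $U_N\rightsquigarrow\min_kG_k(Z)$. Because $U_N\ge0$, Fatou's lemma and lemma 2 yield
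$$\liminf_{N\to\infty}\max_{b\in B}\rho_N(\delta_N,h^b)\ge\mathbb E\min_kG_k(Z)=r(a).$$
The set $\{h^b:b\in B\}$ is one of the finite sets $J$, and $a$ is arbitrary. $\square$
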